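# A Quadratic Composition Theorem for Maximal Leakage: Dominating Quantum Observations Classically in Binary Tests

Claude

*Autonomous unpublished manuscript*

***Abstract*—A secret $X$ with an arbitrary finite alphabet is observed in $n$ stages. Each stage releases a classical symbol and a finite-dimensional quantum system, has maximal leakage at most $\ell$, and may depend on the earlier classical symbols. The adversary stores its observations and later performs a joint two-outcome measurement. We construct a single classical channel, with maximal leakage $O\big((1+n\sinh(\ell/2))^2/\eta^2\big)$, from which the acceptance probability of every such measurement can be reproduced within $\eta$. General simulation methods give bounds exponential in $n\ell$. For fixed $\eta\le 1/20$ and $n\sinh(\ell/2)\ge2$, our bound is optimal up to a constant factor, already for $n$ copies of one state. Thus the classical leakage needed to replace quantum observations grows, in the worst case, as the square of their number. As a corollary, statistical indistinguishability under classical leakage of this size implies indistinguishability under the quantum attack, with a square-root loss in the advantage. This applies to every strong randomness extractor. We also prove a bound quadratic in $n$ for superposition queries of bounded dimension.**

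***Index Terms*—composition, adaptive, maximal leakage, dominating mechanism, quantum side information**

## I. Introduction

Suppose an adversary probes a device that holds a secret $X$, and each probe reveals only a little. To assess a long attack, one would like to replace all of its observations by one simple mechanism that is at least as informative. The replacement is especially valuable when the observations are quantum. The adversary can then store them, wait until it learns which question about $X$ matters, and measure them jointly. A classical replacement would let security proofs for classical leakage cover this attack as well.

Dominating mechanisms underlie the optimal composition theorem for differential privacy [1]. For maximal leakage [2], Issa and Wagner [3] showed that independent erasure channels dominate every adaptive classical attack on a binary secret. Maximal leakage has since been defined for quantum observations [4], where it is subadditive [5]. For binary secrets, the bound of [3] also holds for tensor products of quantum states, by a theorem of Nuradha *et al.* [6]. Large alphabets behave differently. Gavinsky *et al.* [7] gave a quantum observation of leakage $L$ whose classical replacement requires leakage of order $e^{L/2}$. Accordingly, general dimension-free comparisons between quantum and classical information lose an exponential factor. The simulation of Shi and Zhu [8] is exponential in the communication, and the bound of Berta, Fawzi and Scholz [9] for high-entropy extractors is exponential in the entropy deficit.

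We show that composition does not produce this exponential behavior. The maximal leakage of a family of states $(\rho_x)_{x\in\mathcal X}$ is

$$\mathscr L\big((\rho_x)\big)=\log\min\{\operatorname{tr}\tau:\ \tau\ge\rho_x\text{ for all }x\}.\tag{1}$$

By semidefinite duality [10], this is the largest classical maximal leakage obtainable from a measurement, which is the quantity studied in [4]. We consider $n$ stages of leakage at most $\ell$, each chosen from the classical outputs of the earlier ones. We ask for the least leakage of a classical channel that reproduces every two-outcome measurement of the result, up to a small constant error. The worst-case answer is

$$\Theta\big(n^2\sinh^2(\ell/2)\big)\qquad\text{whenever } n\sinh(\ell/2)\ge2 .$$

For $\ell\le1$ this is $\Theta((n\ell)^2)$. It is exponentially smaller than the general bound, but exceeds in order the value $n\ell$ that suffices for classical stages. For a single stage it is $\Theta(e^{\ell})$, so the lower bound doubles the exponent obtained from [7].

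Three consequences follow. Statistical security against classical leakage extends to these quantum attacks. Some quantum observations of leakage $L$ cannot be assembled from fewer than exponentially many such stages of bounded leakage. Finally, exact classical domination has no bound depending only on $\ell$, even for one stage.

## II. Main Result

*Notation:* Logarithms are natural. The alphabet $\mathcal X$ is finite and Hilbert spaces are finite-dimensional. A *test* is an operator $\Gamma$ with $0\le\Gamma\le I$. Subspaces are identified with their orthogonal projections. A classical channel $P_{Z|X}$ may have any measurable output space. Its maximal leakage $\mathscr L(P_{Z|X})$ is the least $C$ for which some probability measure $Q$ satisfies $P_{Z|X=x}\le e^CQ$ for all $x$.

**Definition 1** (Quantum $\vec\ell$-Leakage Adaptive Mechanism)**.** *Let $\vec\ell\in\mathbb R_+^n$. An $\vec\ell$-QLAM consists of finite alphabets $\mathcal Y_i$, Hilbert spaces $\mathcal H_i$, and operators $\rho_{x,y^i}\ge0$ on $\mathcal H_i$. For every $i$ and $y^{i-1}$, the operators $\bigoplus_{y_i}\rho_{x,y^i}$, $x\in\mathcal X$, must form a family of states with maximal leakage at most $\ell_i$. The output of the mechanism is*

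$$\rho_x=\bigoplus_{y^n}\rho_{x,y^1}\otimes\rho_{x,y^2}\otimes\cdots\otimes\rho_{x,y^n}.\tag{2}$$

One-dimensional spaces $\mathcal H_i$ give the mechanisms of [3]. The symbol $Y_i$ may include the adversary's coins and the result of any measurement applied to the $i$th observation on arrival. Joint measurements on several observations take place only at the end. Section III-B removes this restriction when the queries have bounded dimension.

**Definition 2.** *A classical channel $P_{Z|X}$ $\eta$-*dominates *$(\rho_x)$ if for every test $\Gamma$ there is a measurable function $\phi$ with values in $[0,1]$ such that*

$$\big|\mathbb E[\phi(Z)\mid X=x]-\operatorname{tr}\Gamma\rho_x\big|\le\eta\quad\text{for all }x.\tag{3}$$

The channel is fixed before the test is known.

**Theorem 1.** *Let $(\rho_x)$ be the output of an $\vec\ell$-QLAM, let $S=\sum_{i=1}^n\sinh(\ell_i/2)$, and let $\eta\in(0,1]$. There is a classical channel that $\eta$-dominates $(\rho_x)$ and satisfies*

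$$\mathscr L(P_{Z|X})\le 300\,(1+S)^2/\eta^2.\tag{4}$$

*Moreover, there is a Hermitian operator $\hat\rho(Z)$ such that, for every $x$ and every test $\Gamma$,*

$$\mathbb E[\hat\rho(Z)\mid X=x]=\rho_x,\qquad \mathbb E\big[\operatorname{dist}(\operatorname{tr}\Gamma\hat\rho(Z),[0,1])^2\mid X=x\big]\le\eta^2.\tag{5}$$

**Theorem 2.** *Suppose $S=n\sinh(\ell/2)\ge2$. There is a finite family of states $(\sigma_x)$ with maximal leakage at most $\ell$ such that every classical channel that $\frac1{20}$-dominates $(\sigma_x^{\otimes n})$ satisfies*

$$\mathscr L(P_{Z|X})\ge10^{-7}S^2.\tag{6}$$

*This holds even if (3) is required only for the tests $I-(I-\Lambda)^{\otimes n}$, where $\Lambda$ is a projection.*

As in [3], a non-adaptive mechanism is extremal, here up to a constant factor and for equal budgets. We have not optimized the constants.

The proof of Theorem 1 combines three known ideas: sketching inner products [11], conditioning a Gaussian on a half-space [12], and tensoring unbiased estimates of states, as in classical shadows [13]. The choice of geometry makes both the leakage and the variance independent of dimension. The family in Theorem 2 is a high-rank version of the vector-in-subspace problem [14]. Its analysis uses Radon transforms and spherical harmonics, following Klartag and Regev [15]. It was also guided by the quadratic cost of estimating Gaussian correlations [16].

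### A. Proof of Theorem 1

The first lemma replaces one state by a classical estimate, and the second controls products of such estimates.

**Lemma 1.** *Let $\tau$ be a state, $k\ge1$ and $t>0$. There is a probability measure $Q_{\tau,k,t}$ on Hermitian operators with the following property. For every state $\sigma\le k\tau$, there is a random Hermitian operator $\hat\sigma$ whose law is at most $3e^tQ_{\tau,k,t}$, whose mean is $\sigma$, and which satisfies*

$$\mathbb E\big(\operatorname{tr}A(\hat\sigma-\sigma)\big)^2\le\frac kt\operatorname{tr}\big(A\tau^{1/2}A\tau^{1/2}\big)\tag{7}$$

*for every Hermitian $A$.*

*Proof:* Work on the support of $\tau$, in an eigenbasis with eigenvalues $\tau_a$. Give the real space of Hermitian operators the Euclidean norm

$$\|A\|_\tau^2=\operatorname{tr}A\tau^{-1}A=\sum_{a,b}|A_{ab}|^2\,\frac{\tau_a+\tau_b}{2\tau_a\tau_b}.$$

Let $G$ be a standard Gaussian vector in this space, and let $Q_{\tau,k,t}$ be the law of $\sqrt{k/t}\,G$. Since the harmonic mean is at most the geometric mean,

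$$\mathbb E(\operatorname{tr}AG)^2=\sum_{a,b}|A_{ab}|^2\frac{2\tau_a\tau_b}{\tau_a+\tau_b}\le\operatorname{tr}\big(A\tau^{1/2}A\tau^{1/2}\big).\tag{8}$$

The hypothesis gives $\sigma^{1/2}\tau^{-1}\sigma^{1/2}\le kI$, and hence $\|\sigma\|_\tau^2\le k$. The vector $v=\sqrt{t/k}\,\sigma$ therefore has norm $\mu\in(0,\sqrt t]$. Let $g$ be the coordinate of $G$ in the direction of $v$. The function $\theta\mapsto\mathbb E[g\mid g\ge\theta]$ is continuous with range $(0,\infty)$, so it equals $\mu$ at some $\theta$, and necessarily $\theta<\mu$.

Let $\hat\sigma$ have the law of $\sqrt{k/t}\,G$ conditioned on $g\ge\theta$. Its mean is $\sigma$. Conditioning changes the variance of $g$ to $1-\mu(\mu-\theta)\le1$, and leaves the orthogonal coordinates standard and independent of $g$. Thus (8) implies (7). Finally, $(\sqrt t+u)^2/2\le t+u^2$ gives

$$\Pr(g\ge\theta)\ge\Pr(g\ge\sqrt t)\ge\frac{e^{-t}}{\sqrt{2\pi}}\int_0^\infty e^{-u^2}du\ge\frac{e^{-t}}3,$$

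which bounds the law of $\hat\sigma$. ∎

**Lemma 2.** *Let $\hat\sigma_1,\dots,\hat\sigma_n$ be independent estimates from Lemma 1, with parameters $(\sigma_i,\tau_i,k_i,t_i)$. Let $\Gamma$ be Hermitian on the tensor product. For $T\subseteq\{1,\dots,n\}$, put*

$$\Gamma_T=\operatorname{tr}_{T^c}\Big[\Gamma\Big(I_T\otimes\bigotimes_{i\notin T}\sigma_i\Big)\Big].$$

*If $\|\Gamma_T\|\le c^{|T|}$ for all nonempty $T$, then $\operatorname{tr}\Gamma\bigotimes_i\hat\sigma_i$ has mean $\operatorname{tr}\Gamma\bigotimes_i\sigma_i$ and variance at most $\prod_i(1+c^2k_i/t_i)-1$. Every test satisfies the hypothesis with $c=1$.*

*Proof:* With $\Delta_i=\hat\sigma_i-\sigma_i$,

$$\operatorname{tr}\Gamma\bigotimes_i\hat\sigma_i=\sum_T\operatorname{tr}\Gamma_T\bigotimes_{i\in T}\Delta_i .$$

The $\Delta_i$ are independent and centered, so distinct terms are orthogonal in $L^2$. The second-moment form of $\bigotimes_{i\in T}\Delta_i$ is the tensor product of the individual forms. Tensor products preserve order between positive semidefinite forms. Writing $\tau_T=\bigotimes_{i\in T}\tau_i$, we obtain from (7) and the Cauchy–Schwarz inequality that

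$$\mathbb E\Big(\operatorname{tr}\Gamma_T\bigotimes_{i\in T}\Delta_i\Big)^2\le\operatorname{tr}\big(\Gamma_T\tau_T^{1/2}\Gamma_T\tau_T^{1/2}\big)\prod_{i\in T}\frac{k_i}{t_i}\le\|\Gamma_T\|^2\prod_{i\in T}\frac{k_i}{t_i}.$$

Summing over nonempty $T$ gives the variance bound. If $\Gamma$ is a test, so is each $\Gamma_T$. ∎

We now prove the theorem. Put $k_i=e^{\ell_i}$, $K=\sum_i\sqrt{k_i}$ and $t_i=4K\sqrt{k_i}/\eta^2$. We first obtain (5) with leakage at most $6K^2/\eta^2$.

Taking the diagonal blocks of an optimizer in (1) gives operators $\tau_{y^i}\ge\rho_{x,y^i}$ with $\sum_{y_i}\operatorname{tr}\tau_{y^i}\le k_i$. Given $x$ and $y^{i-1}$, the classical mechanism draws $Y_i=y_i$ with probability $p_i=\operatorname{tr}\rho_{x,y^i}$ and sets

$$\kappa_i=\frac{\operatorname{tr}\tau_{y^i}}{p_i}\ge1,\qquad J_i=\lfloor\log_2\kappa_i\rfloor,\qquad\sigma_i=\frac{\rho_{x,y^i}}{p_i},\qquad\bar\tau_i=\frac{\tau_{y^i}}{\operatorname{tr}\tau_{y^i}}.$$

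Since $\sigma_i\le2^{J_i+1}\bar\tau_i$, it can draw $\hat\sigma_i$ from Lemma 1 with parameters $(\bar\tau_i,2^{J_i+1},t_i)$. It releases $Z_i=(Y_i,J_i,\hat\sigma_i)$. Let $Z=(Z_1,\dots,Z_n)$, and let $\hat\rho(Z)$ be $\bigotimes_i\hat\sigma_i$ placed in the block $Y^n$.

*Leakage.* If $J_i=j$, then $p_i\le2^{-j}\operatorname{tr}\tau_{y^i}$. The conditional law of $Z_i$ is therefore at most the measure whose $(y_i,j)$ component is

$$3e^{t_i}\,2^{-j}(\operatorname{tr}\tau_{y^i})\,Q_{\bar\tau_i,2^{j+1},t_i}.$$

This measure does not depend on $x$ and has total mass at most $6k_ie^{t_i}$. Multiplying over the stages and using $\log(6k_i)\le2\sqrt{k_i}$,

$$\mathscr L(P_{Z|X})\le\sum_i\big(t_i+\log(6k_i)\big)\le\frac{4K^2}{\eta^2}+2K\le\frac{6K^2}{\eta^2}.\tag{9}$$

*Accuracy.* Given $x$ and $Y^n$, the estimates are independent and unbiased. Averaging over $Y^n$ gives the first part of (5). For a test $\Gamma$, apply Lemma 2 to its diagonal block indexed by $Y^n$. The conditional mean of $\operatorname{tr}\Gamma\hat\rho(Z)$ lies in $[0,1]$, and its conditional variance is at most $\prod_i(1+2\kappa_i/t_i)-1$. Since $\mathbb E[\kappa_i\mid x,Y^{i-1}]\le k_i$, successive conditioning bounds the average of this variance by

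$$\prod_i(1+2k_i/t_i)-1\le e^{\eta^2/2}-1\le\eta^2 .$$

This proves (5). Taking $\phi(Z)$ to be the point of $[0,1]$ nearest to $\operatorname{tr}\Gamma\hat\rho(Z)$ gives (3).

*Merging weak stages.* Consecutive stages form a single stage whose leakage is at most the sum of their budgets, as one sees by tensoring the operators $\tau_{y^i}$. We merge stages before applying the construction.

Call a stage heavy if $\ell_i\ge1$, and leave heavy stages unmerged. In each maximal run of the other stages, close a block as soon as its total budget $\lambda$ reaches $1$, so that $\lambda\in[1,2)$. Each run leaves at most one unfinished block, with budget below $1$. The contributions to the new value of $K$ are as follows.

- A heavy stage contributes $e^{\ell_i/2}=2\sinh(\ell_i/2)/(1-e^{-\ell_i})\le3.5\sinh(\ell_i/2)$.
- A closed block contributes $e^{\lambda/2}\le\sqrt e\,\lambda\le3.5\sum\sinh(\ell_i/2)$, where the sum is over the block.
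- An unfinished block contributes at most $\sqrt e$. Unless it is the last block, it is followed by a heavy stage that contributes at least as much.

Hence $K\le7S+2$ after merging, and (9) gives (4). ∎

### B. Proof of Theorem 2

The secret will be a subspace $V$, and each stage will release the uniform state on $V$, possibly erased. With $N$ unerased copies, one can distinguish a subspace $\Lambda$ orthogonal to $V$ from one whose overlap with $V$ is of order $1/N$. We move $\Lambda$ by random reflections and show that a classical observer with small leakage barely notices.

The main tool describes how an average over subspaces changes on restriction to a random hyperplane.

**Lemma 3.** *Let $B\ge1$ and $4B\le r\le M/2$. Let $V$ be a uniform $r$-dimensional subspace of $\mathbb C^M$, and let $h(V)\in[0,B]$ be a Borel function. Put $a=\mathbb Eh$ and $\operatorname{Ent}(h)=\mathbb E[h\log h]-a\log a$. For a unit vector $w$, let $g(w)$ be the average of $h$ over the subspaces orthogonal to $w$. Then, for uniform $w$,*

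$$\mathbb E(g-a)^2\le\frac{36r}{M^2}(1+a)\operatorname{Ent}(h)+\frac{4B^2}{M^2},\tag{10}$$

$$\mathbb E(g-a)^2\le\frac{2B^2}M,\qquad\mathbb E(g-a)^4\le\frac{600B^4}{M^2}.\tag{11}$$

*Proof:* We use the following standard fact [17, Ch. 12]. The square-integrable functions on the unit sphere that are invariant under scalar phases decompose orthogonally as $\bigoplus_{j\ge0}H_j$. Here $H_j$ consists of the harmonic polynomials of bidegree $(j,j)$, and these spaces are irreducible and pairwise inequivalent under the unitary group. The space $H_j$ contains $f_j(w)=(w_1\bar w_2)^j$, and $H_1$ consists of the functions $w^*Aw$ with $\operatorname{tr}A=0$.

Let $(\mathcal Af)(V)$ be the average of $f$ over the unit sphere of $V^\perp$. Then $g=\mathcal A^*h$. By Schur's lemma, $\mathcal A^*\mathcal A$ acts on $H_j$ as a scalar $\mu_j$, which we compute.

Write $(d)_j=d(d+1)\cdots(d+j-1)$. If $v$ is a uniform unit vector in a $d$-dimensional subspace $U$, then

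$$\mathbb Ef_j(v)=\frac{j!}{(d)_j}\,U_{12}^{\,j}.\tag{12}$$

Indeed, a standard complex Gaussian vector $\gamma$ in $U$ satisfies $\mathbb E(\gamma_1\bar\gamma_2)^j=j!\,U_{12}^j$ and $\mathbb E\|\gamma\|^{2j}=(d)_j$, and its norm and direction are independent. Taking $U=V^\perp$ gives

$$(\mathcal Af_j)(V)=\frac{j!}{(M-r)_j}(-V_{12})^j.$$

A uniform unit vector in a uniform $V\subset w^\perp$ is uniform in $w^\perp$. Applying (12) to both spaces gives

$$\mathbb E\big[V_{12}^{\,j}\mid V\perp w\big]=\frac{(r)_j}{(M-1)_j}(-w_1\bar w_2)^j .$$

Therefore

$$\mu_j=\frac{j!\,(r)_j}{(M-r)_j(M-1)_j}\le\binom{M-2+j}{j}^{-1}.$$

In particular, $\mu_j\le2/M$ for $j\ge1$, which proves the first part of (11), and $\mu_j\le4/M^2$ for $j\ge2$.

Write $g-a=\xi+\zeta$, where $\xi(w)=w^*Aw$ is the component in $H_1$ and $A$ is Hermitian and traceless. Then $\mathbb E\zeta^2\le4B^2/M^2$. The moments of the uniform unit vector give

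$$\mathbb E\xi^2=\frac{\operatorname{tr}A^2}{(M)_2},\qquad\mathbb E\xi^4=\frac{3(\operatorname{tr}A^2)^2+6\operatorname{tr}A^4}{(M)_4}\le9(\mathbb E\xi^2)^2\le\frac{36B^4}{M^2}.$$

Since $|g-a|\le\min\{B,2\max(|\xi|,|\zeta|)\}$, we have $(g-a)^4\le16\xi^4+4B^2\zeta^2$. This proves the second part of (11).

For (10), it remains to bound $\mathbb E\xi^2$. We may assume $A\ne0$, which implies $\operatorname{Ent}(h)>0$. Put $A'=-A/\sqrt{\operatorname{tr}A^2}$. From

$$\mathbb E\xi^2=\mathbb E[h\,\mathcal A\xi]=-\frac{\mathbb E[h\operatorname{tr}AV]}{M-r}$$

we obtain

$$\sqrt{\mathbb E\xi^2}=\frac{\sqrt{M(M+1)}}{M-r}\,\mathbb E[h\operatorname{tr}A'V]\le3\,\mathbb E[h\operatorname{tr}A'V].\tag{13}$$

Realize $V$ as the column space of an $M\times r$ standard complex Gaussian matrix $G$. Unitary invariance gives $\mathbb E[GG^*\mid V]=MV$. The eigenvalues $\alpha_i$ of $A'$ satisfy $\sum_i\alpha_i=0$ and $\sum_i\alpha_i^2=1$. For $0<\lambda\le M/2$, Jensen's inequality and the bound $-\log(1-u)\le u+u^2$ for $|u|\le1/2$ yield

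$$\mathbb Ee^{\lambda\operatorname{tr}A'V}\le\prod_i(1-\lambda\alpha_i/M)^{-r}\le e^{r\lambda^2/M^2}.$$

The variational inequality for relative entropy now gives

$$\mathbb E[h\operatorname{tr}A'V]\le\frac{\operatorname{Ent}(h)}\lambda+\frac{(1+a)r\lambda}{M^2}.$$

Since $\operatorname{Ent}(h)\le a\log(B/a)\le B\le r/4$, the choice $\lambda=M\sqrt{\operatorname{Ent}(h)/((1+a)r)}$ is allowed. Substituting into (13) gives $\mathbb E\xi^2\le36r(1+a)\operatorname{Ent}(h)/M^2$, and (10) follows. ∎

Fix an integer $b\ge4$, let $D$ be a multiple of $4b$, and put $r=D/b$. Let $(V,\Lambda_0)$ be a uniform pair of mutually orthogonal subspaces of $\mathbb C^D$, of dimensions $r$ and $D/4$. For independent uniform unit vectors $u_1,u_2,\dots$, define

$$R_j=I-2u_ju_j^*,\qquad\Lambda_j=R_j\Lambda_{j-1}R_j .$$

**Lemma 4.** *Fix $C>0$ and let $Q$ be a probability measure. Let $h_z(V)\in[0,e^C]$ and $\phi_z(\Lambda)\in[0,1]$ be jointly measurable, with $\int h_z(V)\,dQ(z)=1$ for every $V$. Put $F_j=\int\mathbb E[h_z(V)\phi_z(\Lambda_j)]\,dQ(z)$. Then*

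$$|F_{j+1}-F_j|\le\frac{204\sqrt{C/b}+o(1)}{D}.\tag{14}$$

*The term $o(1)$ tends to zero as $D\to\infty$ at a rate depending only on $b$ and $C$.*

*Proof:* Averaging $\phi_z$ over $j$ random reflections keeps its values in $[0,1]$, so it suffices to treat $j=0$. We take $D$ large enough for Lemma 3 to apply. Implied constants depend only on $b$ and $C$. We first fix $z$ and suppress it.

For a subspace $U$, let $a(U)$ be the average of $h$ over $V\subset U$, and let $\beta(U)$ be the average of $\phi$ over $\Lambda\subset U^\perp$. Let $W$ be a uniform subspace of dimension $D/2$, and let $u$ be an independent uniform unit vector. Let $W'$ be the image of $W$ under $I-2uu^*$, and put

$$W^+=W+\mathbb Cu,\qquad W^-=W\cap u^\perp .$$

Almost surely, $\dim W^\pm=D/2\pm1$. By unitary invariance, $W^-\subset W\subset W^+$ is a uniform flag. Exchanging $W$ and $W'$ preserves the joint law and fixes $W^\pm$.

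We can generate $(V,\Lambda_0)$ by choosing $V\subset W$ and $\Lambda_0\subset W^\perp$ uniformly and independently given $W$. Consequently,

$$\begin{aligned}\delta&:=\mathbb E[h(V)\phi(\Lambda_0)]-\mathbb E[h(V)\phi(\Lambda_1)]\\&=\mathbb E\big[a(W)(\beta(W)-\beta(W'))\big]\\&=\mathbb E\big[(a(W)-a(W^+))(\beta(W)-\beta(W'))\big],\end{aligned}$$

where the last step uses the exchange symmetry. By the Cauchy–Schwarz inequality, $|\delta|\le\sqrt{E_1E_2}$ with

$$E_1=\mathbb E\frac{(a(W)-a(W^+))^2}{1+a(W^+)},\qquad E_2=\mathbb E\big[(1+a(W^+))(\beta(W)-\beta(W'))^2\big].$$

Given $W^+$, the space $W$ is a uniform hyperplane in it. Applying (10) inside $W^+$ gives

$$E_1\le\frac{144}{bD}\,\mathbb E\big[h\log h-a(W^+)\log a(W^+)\big]+O(D^{-2}).\tag{15}$$

Next put $\chi=\beta(W)-\beta(W^-)$. The exchange symmetry gives $E_2\le4\,\mathbb E[(1+a(W^+))\chi^2]$. Given $W^-$, the space $W^\perp$ is a uniform hyperplane in $(W^-)^\perp$. Apply Lemma 3 to $\phi$ in that space, with $B=1$ and rank $D/4$. Since $(1+s)s\log(1/s)\le1$ on $[0,1]$,

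$$\mathbb E[\chi^2\mid W^-]\le\frac{36}D+O(D^{-2}),\qquad\mathbb E\chi^4=O(D^{-2}).$$

Two applications of (11), to $W\subset W^+$ and to $W^-\subset W$, show that $\mathbb E(a(W^+)-a(W^-))^2=O(D^{-1})$. Hence

$$\mathbb E\big[|a(W^+)-a(W^-)|\,\chi^2\big]=O(D^{-3/2}).$$

We may therefore replace $a(W^+)$ by $a(W^-)$ and condition on $W^-$, which gives

$$E_2\le\frac{144}D(1+\mathbb Eh)+O(D^{-3/2}).\tag{16}$$

Now restore $z$. For fixed $V$ and $W^+$, both $h_z(V)$ and $a_z(W^+)$ are probability densities with respect to $Q$. Thus $\int h_z\log h_z\,dQ\le C$ and $\int a_z\log a_z\,dQ\ge0$. Integrating (15) and (16) and applying the Cauchy–Schwarz inequality once more,

$$|F_1-F_0|^2\le\Big(\frac{144C}{bD}+O(D^{-2})\Big)\Big(\frac{288}D+O(D^{-3/2})\Big).$$

Since $144\sqrt2<204$, this proves (14). ∎

We now construct the states. Put $k=e^\ell$, so that $S^2=n^2(k-1)^2/(4k)$, and let

$$b=\max\{4,\lfloor k\rfloor\},\qquad p=\min\{1,(k-1)/3\},\qquad N=np .$$

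If $k\ge4$, then $bN^2=\lfloor k\rfloor n^2$. If $k<4$, then $bN^2=4n^2(k-1)^2/9$. In both cases $bN^2\ge S^2$, and $N\ge1$ because $S\ge2$. On $\mathbb C^D\oplus\mathbb C$, define

$$\sigma_V=\frac prV\oplus(1-p).$$

All these states are at most $\frac prI\oplus(1-p)$, which has trace $1+p(b-1)\le k$. Their maximal leakage is therefore at most $\ell$. Extend $\Lambda$ by zero on the last coordinate. The test $I-(I-\Lambda)^{\otimes n}$ accepts $\sigma_V^{\otimes n}$ with probability

$$f(V,\Lambda)=1-\Big(1-\frac pr\operatorname{tr}\Lambda V\Big)^n\ge1-\exp\Big(-\frac Nr\operatorname{tr}\Lambda V\Big).$$

Clearly $f(V,\Lambda_0)=0$.

Let $m=\lceil D/N\rceil$ and $\omega=\operatorname{tr}(\Lambda_mV)/r$. For a uniform unit vector $u$ and a projection $\Lambda$ of rank $D/4$,

$$\mathbb E\big[(I-2uu^*)\Lambda(I-2uu^*)\big]=\Big(1-\frac4{D+1}\Big)\Lambda+\frac4{D+1}\cdot\frac I4 .$$

It follows that, as $D\to\infty$,

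$$\mathbb E[\omega\mid V,\Lambda_0]=\frac14\Big(1-\Big(1-\frac4{D+1}\Big)^m\Big)\longrightarrow\frac{1-e^{-4/N}}4 .$$

Changing one reflection changes $\Lambda_m$ by an operator of rank at most $4$ and norm at most $1$, so it changes $\omega$ by at most $4/r$. By the Efron–Stein inequality, the conditional variance of $\omega$ is at most $8m/r^2$, which tends to zero. For $N\ge1$, we have $N(1-e^{-4/N})/4\ge(1-e^{-4})/4>0.245$. Thus, for large $D$,

$$\mathbb Ef(V,\Lambda_m)-\mathbb Ef(V,\Lambda_0)>0.21.\tag{17}$$

Set $C=10^{-7}S^2\le10^{-7}bN^2$. Summing (14), and enlarging $D$ if necessary, we find that

$$|F_m-F_0|<0.07\tag{18}$$

for every choice of $Q$, $h$ and $\phi$ in Lemma 4. Fix this $D$.

By compactness, there are Borel rounding maps $V\mapsto[V]$ and $\Lambda\mapsto[\Lambda]$ with finite ranges such that $|f([V],[\Lambda])-f(V,\Lambda)|\le0.01$ everywhere. Let $\mathcal X$ be the range of the first map.

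Suppose a channel with $P_{Z|X=x}\le e^CQ$ satisfies (3) with $\eta=1/20$ for the tests above. Let $h_z(V)$ be the density of $P_{Z|X=[V]}$ with respect to $Q$, and let $\phi_z(\Lambda)$ be the classical test associated with $[\Lambda]$. Then $|F_j-\mathbb Ef(V,\Lambda_j)|\le0.06$ for every $j$. By (17), $F_m-F_0>0.09$, which contradicts (18). ∎

## III. Security and Classical Simulation

### A. Indistinguishability and Extractors

Many security requirements say that two experiments cannot be told apart after a challenge $U$ is revealed. The error $\eta$ in (4) decays slowly with the leakage, but the unbiasedness in (5) preserves even very small advantages, up to a square root.

**Corollary 1.** *Let $(\rho_x)$ and $S$ be as in Theorem 1, and put $C=300(1+S)^2$. Let $P_0,P_1$ be distributions of $(X,U)$ on a finite set, and let $\epsilon\in[0,1]$. Suppose that, for every classical channel $P_{Z|X}$ with leakage at most $C$, the two laws of $(U,Z)$ are within total variation distance $\epsilon$. Then the states*

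$$\sum_{x,u}P_j(x,u)\,|u\rangle\langle u|\otimes\rho_x,\qquad j=0,1,$$

*are within trace distance $3\sqrt\epsilon$.*

*Proof:* A distinguisher is a family of tests $\Gamma_u$. Apply Theorem 1 with $\eta=1$, and let $\nu_j$ be the law of $(U,Z)$ under $P_j$. Write $\operatorname{tr}\Gamma_u\hat\rho(z)=\phi(u,z)+e(u,z)$, where $\phi(u,z)$ is the nearest point of $[0,1]$. By (5), $\int e^2d\nu_j\le1$, and the advantage equals

$$\Big|\int(\phi+e)\,d(\nu_0-\nu_1)\Big|\le\epsilon+\Big(2\epsilon\int e^2\,d(\nu_0+\nu_1)\Big)^{1/2}\le3\sqrt\epsilon.\qquad∎$$

For example, take any strong seeded extractor with error $\epsilon\in(0,1/2]$ on sources of min-entropy at least $h$ nats, and suppose

$$H_\infty(X)\ge h+C+\log(1/\epsilon).$$

A classical channel of leakage at most $C$ satisfies $\mathbb E\max_xP_{X|Z}(x|Z)\le\epsilon e^{-h}$. By Markov's inequality, the posterior has min-entropy at least $h$ except with probability $\epsilon$. The seed and output are therefore $2\epsilon$-close to uniform given $Z$. By Corollary 1, they are $3\sqrt{2\epsilon}$-close to uniform given the output of the QLAM. If every $\ell_i\le1$, then $C=O\big((1+\sum_i\ell_i)^2\big)$. For unrestricted quantum side information, [7] rules out any such polynomial bound.

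### B. Superposition Queries of Bounded Dimension

Now let stage $i$ be a quantum channel $\mathcal N_x^{(i)}$ with input space $\mathbb C^q$ and any output space. Suppose that, for every input state, possibly entangled with a reference, the resulting family has leakage at most $\ell_i$. The adversary calls each stage once, performs arbitrary quantum operations on its memory between calls, and finally accepts or rejects.

**Proposition 1.** *For every $\eta\in(0,1]$, there is a classical channel with leakage at most*

$$4q^4\Big(\sum_ie^{\ell_i/2}\Big)^2\Big/\eta^2$$

*from which the acceptance probability of every such adversary can be reproduced within $\eta$, for all $x$. The channel does not depend on the adversary.*

*Proof:* Let $\sigma_i$ be the normalized Choi state of $\mathcal N^{(i)}_x$. The hypothesis gives $\sigma_i\le k_i\tau_i$, where $k_i=e^{\ell_i}$ and $\tau_i$ is a state independent of $x$. Put $K=\sum_i\sqrt{k_i}$ and $t_i=2q^4K\sqrt{k_i}/\eta^2$, and release independent estimates $\hat\sigma_i$ from Lemma 1. The leakage is at most $\sum_i(t_i+\log3)\le4q^4K^2/\eta^2$.

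By the teleportation identity, applying $\mathcal N_x^{(i)}$ is equivalent to projecting the query and the reference half of $\sigma_i$ onto the maximally entangled vector and multiplying by $q^2$. This expresses the acceptance probability as $\operatorname{tr}\Gamma\bigotimes_i\sigma_i$, with $\Gamma$ independent of $x$.

In $\Gamma_T$, the stages outside $T$ act as the true channels. Thus $q^{-2|T|}\Gamma_T$ is the test that all $|T|$ projections succeed and the adversary accepts. Lemma 2 applies with $c=q^2$ and bounds the variance by $e^{\eta^2/2}-1\le\eta^2$. Clipping the estimate to $[0,1]$ completes the proof. ∎

For fixed $q$, fixed $\eta\le1/20$, and equal budgets $\ell\ge1$ with $S\ge2$, this matches Theorem 2 in order. We do not know whether a polynomial bound independent of $q$ holds. This remains open even for classical queries chosen by joint measurements on earlier observations.

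### C. Limits of Simulation

By rejection sampling, a classical channel of leakage $L$ can be reproduced to constant accuracy from public coins and $O(1+L)$ one-bit stages. Quantum observations cannot always be divided in this way.

**Corollary 2.** *There is an absolute constant $c>0$ with the following property. Whenever $\sinh(L/2)\ge2$, there is a family $(\sigma_x)$ of leakage at most $L$ such that any $\vec\ell$-QLAM whose output can be mapped by a quantum channel to within trace distance $1/40$ of $\sigma_x$, for every $x$, satisfies*

$$1+\sum_i\sinh(\ell_i/2)\ge c\,e^{L/2}.$$

*Proof:* Take the family of Theorem 2 with $n=1$ and $\ell=L$. Applying Theorem 1 to the QLAM with $\eta=1/40$ gives a classical channel that $\frac1{20}$-dominates this family. Comparing (4) with (6) proves the claim. ∎

For binary inputs, the erasure channels of [3] dominate exactly. For quantum observations on large alphabets, the leakage must grow as the error tends to zero.

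**Corollary 3.** *Let $\ell>0$ and $0<\eta\le\min\{1/20,\sinh(\ell/2)/80\}$. There is a finite family of states with leakage at most $\ell$ such that every $\eta$-dominating classical channel has leakage at least $10^{-9}\sinh^2(\ell/2)/\eta$.*

*Proof:* Let $n=\lfloor1/(20\eta)\rfloor\ge1/(40\eta)$. Then $n\sinh(\ell/2)\ge2$, so we may take the family of Theorem 2. Suppose a channel of leakage $C$ $\eta$-dominates it. Then $n$ independent uses of the channel have leakage at most $nC$. Run the classical test for $\Lambda$ on each use, and accept if any of them accepts. This reproduces $I-(I-\Lambda)^{\otimes n}$ within $n\eta\le1/20$. Hence $nC\ge10^{-7}n^2\sinh^2(\ell/2)$, and the claim follows. ∎

## References

[1] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," *IEEE Trans. Inf. Theory*, vol. 63, no. 6, pp. 4037–4049, 2017.

[2] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, pp. 1625–1657, 2020.

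[3] I. Issa and A. B. Wagner, "An adaptive composition theorem for maximal leakage for binary inputs," in *Proc. IEEE Int. Symp. Inf. Theory (ISIT)*, 2022.

[4] F. Farokhi, "Maximal information leakage from quantum encoding of classical data," arXiv:2307.12529.

[5] B.-Y. Yang, H. Yu, and H.-C. Cheng, "Maximal α-leakage for quantum privacy mechanisms," arXiv:2403.14450.

[6] T. Nuradha, S. Bhalerao, C. Hirche, M. M. Wilde, and M. Xu, "Super-multiplicativity of the noncommutative minimum and applications to quantum privacy and hypothesis testing," arXiv:2611.30038.

[7] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf, "Exponential separation for one-way quantum communication complexity, with applications to cryptography," *SIAM J. Comput.*, vol. 38, no. 5, 2008.

[8] Y. Shi and Y. Zhu, "Tensor norms and the classical communication complexity of nonlocal quantum measurement," *SIAM J. Comput.*, vol. 38, no. 3, 2008.

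[9] M. Berta, O. Fawzi, and V. B. Scholz, "Quantum-proof randomness extractors via operator space theory," *IEEE Trans. Inf. Theory*, vol. 63, no. 4, 2017.

[10] R. König, R. Renner, and C. Schaffner, "The operational meaning of min- and max-entropy," *IEEE Trans. Inf. Theory*, vol. 55, no. 9, 2009.

[11] I. Kremer, N. Nisan, and D. Ron, "On randomized one-round communication complexity," *Comput. Complexity*, vol. 8, no. 1, 1999.

[12] H. Asi, V. Feldman, and K. Talwar, "Optimal algorithms for mean estimation under local differential privacy," in *Proc. Int. Conf. Mach. Learn. (ICML)*, 2022.

[13] H.-Y. Huang, R. Kueng, and J. Preskill, "Predicting many properties of a quantum system from very few measurements," *Nature Physics*, vol. 16, 2020.

[14] R. Raz, "Exponential separation of quantum and classical communication complexity," in *Proc. ACM Symp. Theory Comput. (STOC)*, 1999.

[15] B. Klartag and O. Regev, "Quantum one-way communication can be exponentially stronger than classical communication," in *Proc. ACM Symp. Theory Comput. (STOC)*, 2011.

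[16] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. ACM Symp. Theory Comput. (STOC)*, 2019.

[17] W. Rudin, *Function Theory in the Unit Ball of $\mathbb C^n$*. Springer, 1980.
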